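# The Precision Needed by the Spectral Algorithm for Seriation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral algorithm of Atkins, Boman and Hendrickson orders $n$ items by sorting a Fiedler vector. We determine, up to constant factors, how many bits of the unit Fiedler vector are needed to sort it when the similarities are integers of polynomial size and the Fiedler value is simple. For well posed instances the worst case is $\Theta(n\log n)$ bits. The lower bound holds with only three distinct similarities, and for a second family it survives every increasing relabelling of the similarities. Our main result concerns the smallest possible error in the data. We construct a consecutive ones instance with $n$ rows and polynomially many columns for which $O(\log n)$ bits suffice, but for which $\Omega(n^2\log n)$ bits are needed once a single zero is changed to a one. No instance with entries of polynomial size needs more, however many errors it contains.

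## 1. Introduction

In the seriation problem we are given pairwise similarities between $n$ items, and we seek the orderings in which similarity never increases with distance. An instance is *well posed* if such an ordering exists. Atkins, Boman and Hendrickson [2] showed that well posed instances can be solved by sorting a Fiedler vector and recursing on groups of equal entries. Combinatorial algorithms are faster [3, 13], but the spectral method has the attraction that it can still be run when the data contain errors.

The algorithm compares algebraic numbers exactly, and its running time estimate does not account for the accuracy this requires. Its authors observe that the similarities may be replaced by their ranks, which are less than $n^2$. They expect this to make the eigenvector computation tractable, and they leave its complexity open [2, §5 and §7]. We settle the part of this question that concerns precision.

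Let $\operatorname{sep}(A)$ be the smallest nonzero difference between two entries of the unit Fiedler vector of $A$, assuming that the Fiedler value is simple. Sorting the vector takes about $\log_2(1/\operatorname{sep}(A))$ correct bits. For the matrices on which the algorithm computes an eigenvector, we find the following worst cases.

| Instances | Bits |
|---|---|
| well posed, entries in $\{0,1\}$ | $O(\log n)$ |
| well posed, entries in $\{0,\dots,W\}$, $W\ge2$ | $(1+o(1))\,n\log_2(nW)$ |
| well posed, best increasing relabelling of the entries | $\Theta(n\log n)$ |
| integer entries of size $O(n^4)$, one similarity wrong by 1 | $\Theta(n^2\log n)$ |
| integer entries of size $O(n^4)$, any errors | $\Theta(n^2\log n)$ |

Thus ranks do bring the precision down to a polynomial number of bits, and in the worst case no other relabelling improves on them by more than a constant factor. The fourth line is our main result. It shows that the bound for well posed instances does not survive a single unit error, even when the Fiedler value stays well separated from the other eigenvalues.

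Earlier analyses of accuracy treat particular models. Fogel, d'Aspremont and Vojnovic [8] study perturbations of a similarity matrix that arises in ranking. Natik and Smith [11] bound the derivative of the Fiedler function away from zero for sufficiently regular graphons. Fairbanks, Bader and Sanders [6] determine solver tolerances for partitioning a ring of cliques. The implementation of Concas, Fenu and Rodriguez [4] detects ties with a tolerance, and a sequel [5] studies double Fiedler values. We know of no earlier worst case analysis of $\operatorname{sep}(A)$ for seriation.

The closest extremal results concern eigenvalues. Parlett and Lu [12], following Wilkinson, obtain exponentially small gaps from geometric decay along a path, and our well posed examples use the same kind of decay. Abrams, Landau, Pommersheim and Srivastava [1] obtain a quadratic exponent for nonsymmetric integer matrices by realizing the polynomials of Mignotte [10]. As in those examples, our quadratic exponent comes from raising an exponentially small quantity to a linear power. The difficulty here is to make this happen in the Fiedler vector of a matrix that is one unit away from being well posed.

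Section 2 fixes notation and recalls what we need from [2]. Well posed instances are treated in §3, and the construction with one error is given in §4. In §5 we explain what the bounds mean for the algorithm, and §6 lists some open problems.

## 2. Mathematical background

Throughout, $A$ is a symmetric $n\times n$ matrix with non-negative entries, and $n\ge3$. Its diagonal plays no role. We write $e$ for the vector of ones, $e_i$ for the coordinate vectors, and $\|\cdot\|$ for the Euclidean norm and its operator norm.

The Laplacian $L$ of $A$ is defined by $v^tLv=\sum_{i<j}a_{ij}(v_i-v_j)^2$. Its eigenvalues are $0=\lambda_1\le\lambda_2\le\dots\le\lambda_n$, and $\lambda=\lambda_2$ is the *Fiedler value*. If $\lambda$ is simple, with unit eigenvector $x$, we set
$$\operatorname{sep}(A)=\min\{|x_i-x_j| : x_i\ne x_j\}.$$

We call $A$ an *R-matrix* if $a_{ik}\le\min(a_{ij},a_{jk})$ whenever $i<j<k$, and *pre-R* if some symmetric permutation of it is an R-matrix. A *P-matrix* is a $(0,1)$-matrix $C$ whose ones are consecutive in each column. In that case $CC^t$ is an R-matrix, since its $(i,j)$ entry counts the intervals that contain both $i$ and $j$.

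The algorithm Spectral-Sort of [2] first subtracts the smallest off-diagonal entry and splits the matrix into irreducible blocks. We say that $A$ is *normalized* if it is irreducible and has a zero off the diagonal. For a normalized matrix the algorithm sorts the Fiedler vector, groups equal entries, and recurses on each group. It returns a PQ-tree in which each group can be reversed independently of the others. We use the following results, numbered as in the report version of [2].

**THEOREM 2.1** ([2, Theorems 3.1, 3.2 and 4.6]). *A normalized R-matrix has a simple Fiedler value and a monotone Fiedler vector. If this vector has distinct entries, then the given order and its reversal are the only orders that yield an R-matrix.*

We also need the matrix behind this theorem. Let $A$ be a normalized R-matrix with non-decreasing unit Fiedler vector $x$. Define $S$ and $T$ by $(Sv)_i=v_{i+1}-v_i$ and $(Tz)_k=\sum_{j<k}z_j$, so that $TS=I-ee_1^t$. Put $y=Sx\ge0$ and $M=SLT$. We call $y_i$ the size of *gap* $i$. As shown in [2], $M$ has eigenvalues $\lambda_2,\dots,\lambda_n$, it satisfies $My=\lambda y$, and
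$$m_{ij}=\sum_{k>j}(a_{ik}-a_{i+1,k})\quad(i<j),\qquad m_{ij}=\sum_{k\le j}(a_{i+1,k}-a_{ik})\quad(i>j).$$
Every term of these sums is non-positive. The diagonal entries are $m_{ii}=\sum_{k\le i}a_{i+1,k}+\sum_{k>i}a_{ik}$. Hence
$$(m_{ii}-\lambda)\,y_i=\sum_{j\ne i}|m_{ij}|\,y_j. \tag{1}$$

For $i\ne j$ write $i\to j$ if $m_{ij}\neq0$. This means that some item beyond gap $j$, as seen from gap $i$, has different similarities to $i$ and $i+1$. If the entries of $A$ lie in $\{0,\dots,W\}$, then $m_{ii}\le nW$ and (1) gives
$$i\to j\quad\Longrightarrow\quad y_i\ge y_j/(nW). \tag{2}$$
Finally, $1=\|x\|^2\le n(x_n-x_1)^2/4$, so
$$x_n-x_1\ge2n^{-1/2},\qquad 2n^{-3/2}\le\max_j y_j\le\sqrt2. \tag{3}$$

## 3. Well posed instances

We begin with two guarantees. Since $\operatorname{sep}$ is unchanged by permuting the items, the proofs may assume that $A$ is an R-matrix.

**THEOREM 3.1.** *If $A$ is a normalized pre-R matrix with entries in $\{0,\dots,W\}$, then*
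$$\operatorname{sep}(A)\ge 2n^{-3/2}(nW)^{-(n-2)}\ge(nW)^{-n}.$$

*Proof.* Let $w=T^tx$. Then
$$w_j=\sum_{k>j}x_k=\frac1n\sum_{p\le j<q}(x_q-x_p)\ge2n^{-3/2}. \tag{4}$$
Also $w^tM=x^t(I-ee_1^t)LT=\lambda w^t$, so $w$ is a positive left eigenvector of $M$.

Suppose $y_i>0$. Let $\mathcal R$ be the set of gaps reachable from $i$ along arrows, including $i$, and let $\mathcal S$ be its complement. Then $M(\mathcal R,\mathcal S)=0$. The restriction of $y$ to $\mathcal R$ shows that $\lambda$ is an eigenvalue of $M(\mathcal R,\mathcal R)$. If $\mathcal S$ were nonempty, the restriction of $w$ to $\mathcal S$ would show that $\lambda$ is also an eigenvalue of $M(\mathcal S,\mathcal S)$. This is impossible because $\lambda$ is simple. So a largest gap can be reached from $i$ in at most $n-2$ steps, and (2) and (3) finish the proof. □

**THEOREM 3.2.** *If $A$ is a normalized pre-R matrix with entries in $\{0,1\}$, then $\operatorname{sep}(A)\ge n^{-9}$.*

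*Proof.* Irreducibility gives $a_{j,j+1}=1$ for all $j$, so $\lambda\ge\sum_j y_j^2\ge4/n^2$ by (3).

Let $y_i>0$. By the previous proof some arrow leaves $i$, and after reversing the order if necessary we may assume that it points to the right. Let $k$ be the last item with $a_{i+1,k}=1$. Then $k\ge i+2$ and $a_{ik}=0$, so $i\to j$ for all $i<j<k$.

Summing the rows of $Lx=\lambda x$ beyond $i+1$ gives
$$\sum_{p\le i+1<q}a_{pq}(x_q-x_p)=\lambda w_{i+1}\ge 8n^{-7/2}.$$
The sum has at most $n^2/4$ terms. So there are items $p\le i+1<q$ with $a_{pq}=1$, and a gap $j$ with $p\le j<q$, such that $y_j\ge32n^{-13/2}$. The R-matrix property gives $q\le k$.

If $j\ge i$, then $j=i$ or $i\to j$. If $j<i$, then $a_{pk}\le a_{ik}=0$, so $a_{pj'}\ne a_{p,j'+1}$ for some $q\le j'<k$. In that case $i\to j'\to j$. Either way, (2) gives $y_i\ge32n^{-17/2}$. □

With a third value available, Theorem 3.1 is essentially sharp. The second part of the next theorem shows that the loss can be forced by the order relations among the similarities alone.

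**THEOREM 3.3.** *Let $n\ge4$.*

1. *For each integer $W\ge2$ there is a normalized R-matrix $A$ with entries in $\{0,\dots,W\}$ such that*
$$\operatorname{sep}(A)\le\sqrt2\,\big((n-1)(W-1)\big)^{-(n-2)}.$$
2. *For $i<j$ put $f_{ij}=f_{ji}=n-j$ if $i\le j-2$, and $f_{ij}=f_{ji}=n-j+1$ if $i=j-1$. For every strictly increasing real function $\phi$, the normalized R-matrix with entries $a_{ij}=\phi(f_{ij})-\phi(0)$ satisfies*
$$\operatorname{sep}(A)\le\sqrt2/(n-3)!.$$

*In both cases the Fiedler vector has distinct entries.*

*Proof.* Take numbers $c_2\ge\dots\ge c_n=0$ and $\Delta_2,\dots,\Delta_n>0$. Set $a_{ij}=c_j$ for $i\le j-2$, and $a_{j-1,j}=c_j+\Delta_j$. This matrix is the sum of a path with weights $\Delta_j$ and of the cliques on $\{1,\dots,s\}$ with weights $c_s-c_{s+1}$, for $2\le s<n$. It is therefore a normalized R-matrix. The test vector $e_n-e/n$ gives Fiedler's bound [7], which here reads $\lambda\le n\Delta_n/(n-1)$.

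For $2\le k<n$ let $z=(k-1)e_k-\sum_{j<k}e_j$. The Laplacian of the unit clique on $\{1,\dots,s\}$ sends $z$ to $0$ if $s<k$, and to $sz$ if $s\ge k$. Put
$$\beta_k=\sum_{s=k}^{n-1}s(c_s-c_{s+1})\ge kc_k.$$
The equation $z^tLx=\lambda z^tx$ becomes
$$(\beta_k-\lambda)\,z^tx+k\Delta_ky_{k-1}=(k-1)\Delta_{k+1}y_k .$$
Since $x$ is non-decreasing, $z^tx\ge(k-1)y_{k-1}$. So whenever $\beta_k\ge\lambda$,
$$\Big(\beta_k-\lambda+\frac{k\Delta_k}{k-1}\Big)y_{k-1}\le\Delta_{k+1}y_k. \tag{5}$$

For part 1 take $c_2=\dots=c_{n-1}=W-1$ and all $\Delta_j=1$. Then $\beta_k=(n-1)(W-1)$ and $\lambda\le k/(k-1)\le\beta_k$. Thus (5) gives $(n-1)(W-1)\,y_{k-1}\le y_k$.

For part 2 take $c_j=\phi(n-j)-\phi(0)$ for $1\le j\le n$, and $\Delta_j=c_{j-1}-c_j$. Then $\lambda\le2c_{n-1}\le2c_k\le\beta_k$ and $\Delta_{k+1}\le c_k$. Thus (5) gives $(k-2)\,y_{k-1}\le y_k$.

In both cases (5) shows that $y_{k-1}>0$ implies $y_k>0$. The converse follows from (1), because $m_{k-1,k}=-\Delta_{k+1}$. Hence all gaps are positive. Iterating the inequalities and using $y_{n-1}\le\sqrt2$ gives the stated bound on $y_1$ in part 1 and on $y_2$ in part 2. □

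Replacing the entries by their ranks gives $W<n^2$, and so $\operatorname{sep}\ge n^{-3n}$ by Theorem 3.1. With the best relabelling, the worst case therefore lies between $(1-o(1))\,n\log_2n$ and $3n\log_2n$ bits.

## 4. The key theorem

Theorem 3.1 holds because nothing cancels on the right side of (1). Other eigenvectors of an R-matrix have no such protection. We will arrange for repeated cancellation in the third eigenvector, and then use one error to move that eigenvector into second place.

The cancellation comes from an auxiliary symmetric matrix $H$, whose graph is a path followed by a chain of hexagons. The path brings the smallest eigenvalue exponentially close to $-1/d$. The two sides of each hexagon cancel exactly at $-1/d$, so each hexagon shrinks the eigenvector by an exponentially small factor. Cancellation between two routes of opposite sign is familiar from Aharonov–Bohm cages [14]; here it is tuned to occur at one value only.

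Fix integers $d\ge1000$, $r\ge3$ and $k\ge1$, and reals $\gamma_1,\gamma_2\in[1/7,1]$. Put $\gamma_j=1$ for $j\ge3$. The indices of $H$ are $0,1,\dots,r+k$, together with four further indices $p_j,p'_j,q_j,q'_j$ for each $r<j\le r+k$. All entries not specified below, directly or by symmetry, are zero.

* *The path.* We set $h_{00}=0$. For $1\le j\le r$ we set $h_{jj}=\gamma_j^2d$ and $h_{j-1,j}=-\gamma_j$.
* *The hexagons.* For $r<j\le r+k$ we set $h_{jj}=d$. The diagonal entries at $p_j,p'_j,q_j,q'_j$ are $d-2$, $4d-4$, $2d-3$, $2d-3$, respectively. The three edges of the route $j-1,p_j,p'_j,j$ have entries $-1,-1,-1$. Those of the route $j-1,q_j,q'_j,j$ have entries $-1,+1,-1$.

The proof of the following lemma is a direct calculation, which we postpone to the end of the section.

**LEMMA 4.1.** *The smallest eigenvalue $\theta$ of $H$ is negative, and all other eigenvalues are at least $16$. A unit eigenvector $u$ for $\theta$ satisfies*
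$$0<|u_{r+i}|\le d^{-2ri}\qquad(0\le i\le k).$$
*For $r<j\le r+k$, its entries at $p_j,p'_j,q_j,q'_j$ and $j$ have modulus at most $|u_{j-1}|$.*

**THEOREM 4.2.** *Let $k\ge1$ and $n=30k+4$. There is a P-matrix $C$ with $n$ rows and $O(n^5)$ columns, and a matrix $C'$ obtained from it by changing one zero to a one, such that $A=CC^t$ and $A'=C'C'^t$ have the following properties.*

1. *Both matrices are normalized and have entries of size $O(n^4)$. Off the diagonal they differ only in the similarity of the first and last items, which is $0$ in $A$ and $1$ in $A'$.*
2. *The Fiedler vector of the R-matrix $A$ has distinct entries, and $\operatorname{sep}(A)=\Omega(n^{-12})$.*
3. *The Laplacian of $A'$ has $\lambda_3-\lambda_2>1/2$, and*
$$\operatorname{sep}(A')\le n^{-n(n-4)/30}.$$
4. *At least $15\lfloor k/2\rfloor$ entries of the unit Fiedler vector of $A'$ lie in an interval of length $n^{-n(n-4)/60}$.*

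*Proof.* Set
$$\mu=15k+1,\qquad \ell=2\mu=n-2,\qquad d_0=48\mu^2+2,\qquad d=6\mu d_0 .$$
Let $H$ be the matrix above, with these values of $d$ and $k$ and with
$$r=5k+1,\qquad \gamma_1^2=\frac{\mu^2-1}{36\mu^2},\qquad \gamma_2^2=\frac{\mu-1}{3\mu}.$$
These choices are admissible because $\mu\ge16$. Number the extra indices of $H$ after $r+k$, so that its indices are $0,\dots,10k+1$. We will make $(\mu+1)I+6\mu H$ a direct summand of the Laplacian.

Number the items $0,\dots,\ell+1$. Let $\mathcal I=\{1,\dots,\ell\}$, and let $e_{\mathcal I}$ be its indicator vector. For $2\le j\le10k+1$ put $c_j=3j-3$. The triples centered at the $c_j$ partition $\{2,\dots,\ell-1\}$. Define
$$g_0=\mu(e_0+e_{\ell+1})-e_{\mathcal I},\qquad g_1=\mu(e_1+e_\ell)-e_{\mathcal I},\qquad g_j=e_{c_j-1}-2e_{c_j}+e_{c_j+1}\quad(j\ge2).$$
These vectors are orthogonal to each other and to $e$. Their squared norms are $2\mu(\mu+1)$, $2\mu(\mu-1)$ and $6$, respectively. Let $U$ be their span.

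**Stage 1: the columns.** Define
$$P=\mu\sum_{i,j\ge2,\ i\ne j}h_{ij}\,g_ig_j^t-g_1g_2^t-g_2g_1^t .$$
This is a symmetric integer matrix with zero row sums, supported on $\mathcal I\times\mathcal I$. Its entries have modulus at most $4\mu+4\le5\mu$. For $1\le p<q\le\ell$ let
$$\omega_{pq}=-P_{pq}+P_{p-1,q}+P_{p,q+1}-P_{p-1,q+1},$$
so that $|\omega_{pq}|\le20\mu$. Next put
$$\Lambda=24\mu(\ell+1),\qquad \kappa=\mu+24\mu(\mu^2-1)-\Lambda/2,\qquad \delta_p=\Lambda\,p(\ell+1-p)/2 .$$
Then $\kappa\ge\mu+1$, and expanding gives
$$\ell\kappa+\mu\Lambda=2+(\mu^2-1)d_0. \tag{6}$$
For $j\ge2$ define $\eta_j$ and $\alpha_j$ by
$$\eta_j=\Lambda(\ell+1-2c_j)/2,\qquad 3\alpha_j=\mu+1+6\mu h_{jj}-\ell\kappa-\delta_{c_j}+\Lambda/2. \tag{7}$$
Note that $\delta_{c_j\pm1}=\delta_{c_j}-\Lambda/2\pm\eta_j$.

The columns of $C$ are the indicator vectors of the following intervals.

* (a) Each $[p,q]$ with $1\le p<q\le\ell$, taken $24\mu+\omega_{pq}$ times.
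* (b) The interval $\mathcal I$, taken $\kappa$ more times.
* (c) For each $j\ge2$, the pair $\{c_j-1,c_j\}$ taken $\alpha_j+\eta_j/3$ more times, and the pair $\{c_j,c_j+1\}$ taken $\alpha_j-\eta_j/3$ more times.
* (d) The pairs $\{0,1\}$ and $\{\ell,\ell+1\}$, taken $\mu$ times each.
* (e) The singleton $\{0\}$, taken once.

We obtain $C'$ by putting a one in row $\ell+1$ of column (e).

The multiplicities in (a) are positive integers. We check that those in (c) are non-negative integers. The numbers $\Lambda/2$, $\delta_p$, $\eta_j$ and $6\mu h_{jj}$ for $j\ge2$ are multiples of $3$; in particular $6\mu h_{22}=12\mu(\mu-1)d_0$. Since $\mu\equiv1\pmod 3$, we also have $\ell\kappa\equiv2\mu^2\equiv\mu+1\pmod 3$. So $\alpha_j$ is an integer. Furthermore,
$$6\mu h_{jj}\ge6\mu h_{22}\ge11\mu^2d_0,\qquad \ell\kappa\le\mu^2d_0,$$
$$\delta_{c_j}-\Lambda/2+|\eta_j|\le\max_p\delta_p\le3\mu(2\mu+1)^3\le2\mu^2d_0 .$$
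Hence $3\alpha_j\ge|\eta_j|$.

Each multiplicity in (c) is $O(n^4)$, and the other families contain $O(n^3)$ columns in total. Consecutive items have positive similarity, while items $0$ and $2$ have similarity zero. This proves part 1 and the bound on the number of columns.

**Stage 2: the Laplacian on $U$.** Let $L'$ be the Laplacian of $A'$. We compute the contribution of each family of columns.

For $p<q$ in $\mathcal I$, the sum of $\omega$ over the subintervals of $\mathcal I$ containing $[p,q]$ telescopes to $-P_{pq}$. So family (a) contributes $L_B+P$, where $L_B$ is the Laplacian of the matrix $B$ supported on $\mathcal I\times\mathcal I$ with entries
$$b_{pq}=24\mu\,\min(p,q)\,\big(\ell+1-\max(p,q)\big).$$
Row $p$ of $B$, including its diagonal entry, has sum $\delta_p$. It is affine on each side of the diagonal, and its second difference at the diagonal is $-\Lambda$. Hence for $j\ge2$ we have $Bg_j=-\Lambda e_{c_j}$, and
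$$L_Bg_j=(\delta_{c_j}-\Lambda/2)\,g_j+\eta_j(e_{c_j+1}-e_{c_j-1}).$$
Family (c) sends $g_j$ to $3\alpha_jg_j-\eta_j(e_{c_j+1}-e_{c_j-1})$, and family (b) sends it to $\ell\kappa g_j$. Let $L_0$ be the sum of $L_B$ and the Laplacians of (b) and (c). By (7),
$$L_0g_j=(\mu+1+6\mu h_{jj})\,g_j\qquad(j\ge2).$$

For $1<q<\ell$ we have $b_{1q}+b_{q\ell}=\Lambda$. Together with the symmetry of $B$ under reversal, this gives $L_B(e_1+e_\ell)=\Lambda g_1$. Since $g_1$ is constant on each triple and $g_0$ is constant on $\mathcal I$, it follows that
$$L_0g_1=(\mu\Lambda+\ell\kappa)\,g_1,\qquad L_0g_0=0 .$$

Family (d) contributes $\frac\mu2(z_+z_+^t+z_-z_-^t)$, where $z_\pm=(e_0-e_1)\pm(e_{\ell+1}-e_\ell)$. The vector $z_-$ is orthogonal to $U$, and $z_+=(g_0-g_1)/\mu$. The altered column contributes $(e_0-e_{\ell+1})(e_0-e_{\ell+1})^t$, which vanishes on $U$. So $U$ is invariant under $L'$, and on $U$
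$$L'=L_0+P+\frac1{2\mu}(g_0-g_1)(g_0-g_1)^t .$$

Now pass to the orthonormal basis $g_j/\|g_j\|$. The entries that remain to be computed are as follows.

* Entry $(0,0)$ is $\mu+1$.
* Entry $(1,1)$ is $\mu-1+\mu\Lambda+\ell\kappa$, which by (6) equals $\mu+1+6\mu\gamma_1^2d$.
* Entry $(0,1)$ is $-\sqrt{\mu^2-1}=-6\mu\gamma_1$.
* Entry $(1,2)$ is $-\sqrt{12\mu(\mu-1)}=-6\mu\gamma_2$.
* Every other entry $(i,j)$ with $i<j$ is $6\mu h_{ij}$.

Thus $L'$ acts on $U$ as $(\mu+1)I+6\mu H$.

**Stage 3: the rest of the spectrum.** Let $v$ be orthogonal to $U$ and to $e$. Orthogonality to $e$, $g_0$ and $g_1$ gives
$$v_{\ell+1}=-v_0,\qquad v_\ell=-v_1,\qquad \sum_{p\in\mathcal I}v_p=0 .$$
Write $s=\sum_{p\in\mathcal I}v_p^2$, so that $s\ge2v_1^2$. Keeping only the altered column and the families (d) and (b), we get
$$v^tL'v\ge4v_0^2+2\mu(v_0-v_1)^2+\ell\kappa s .$$
Since $\|v\|^2=2v_0^2+s$ and $2\ell\kappa-3\ge4\mu^2$,
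$$v^tL'v-(\mu+\tfrac32)\|v\|^2\ \ge\ v_0^2-4\mu v_0v_1+(2\ell\kappa-3)v_1^2\ \ge\ (v_0-2\mu v_1)^2\ \ge\ 0 .$$
This is the only step that needs the error.

By Lemma 4.1, the Fiedler value of $A'$ is therefore $\mu+1+6\mu\theta<\mu+1$, and the next eigenvalue is at least $\mu+3/2$. The unit Fiedler vector is $\sum_ju_jg_j/\|g_j\|$. On the triple centered at $c_j$ it equals
$$(\xi,\xi,\xi)+\frac{u_j}{\sqrt6}(1,-2,1),$$
where $\xi$ does not depend on $j$.

We have $d\ge2n^3$ and $6rk\ge nk=n(n-4)/30$. The triple with index $r+k$ contains two entries whose difference is
$$0<\sqrt{3/2}\,|u_{r+k}|\le\sqrt{3/2}\,d^{-2rk}\le n^{-n(n-4)/30}.$$
This proves part 3. The last $\lfloor k/2\rfloor$ hexagons supply $5\lfloor k/2\rfloor$ indices with $|u_j|\le d^{-rk}$. The entries of their triples lie in an interval of length $2d^{-rk}\le n^{-n(n-4)/60}$, which proves part 4.

**Stage 4: the instance without the error.** Let gap $i$ lie between items $i$ and $i+1$, for $0\le i\le\ell$. Every interval in (a) occurs at least once. Consequently item $\ell$ distinguishes $i$ from $i+1$ for $0\le i\le\ell-2$, and item $1$ does so for $2\le i\le\ell$. Hence $i\to j$ for every $i$ and every $j\neq i$ with $1\le j\le\ell-1$. Family (d) gives the arrows $1\to0$ and $\ell-1\to\ell$.

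So every gap reaches every other in at most two steps. By (2) and (3) with $W=O(n^4)$, all gaps have size $\Omega(n^{-23/2})$. This proves part 2. □

Further errors can worsen the number of bits only by a constant factor. The proof is the classical Liouville argument, of the kind used for root separation [9].

**THEOREM 4.3.** *If $A$ is irreducible, has entries in $\{0,\dots,W\}$ and has a simple Fiedler value, then $\operatorname{sep}(A)\ge(nW)^{-n^2/2}$.*

*Proof.* Suppose $x_i\ne x_j$, and let $v=e_i-e_j$. The polynomial $q(z)=v^t\operatorname{adj}(zI-L)\,v$ has integer coefficients. In terms of orthonormal eigenvectors $x^{(s)}$ of $L$,
$$q(z)=\sum_s(v^tx^{(s)})^2\prod_{s'\ne s}(z-\lambda_{s'}).$$
All eigenvalues lie in $[0,nW]$, so $|q|\le2(nW)^{n-1}$ on that interval. Also
$$0<|q(\lambda)|\le(x_i-x_j)^2(nW)^{n-1}.$$
The algebraic integer $\lambda$ has at most $n-2$ other conjugates, since all of them are nonzero eigenvalues of $L$. The product of $q$ over $\lambda$ and its other conjugates is a nonzero integer. Hence
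$$1\le(x_i-x_j)^2\,2^{n-2}(nW)^{(n-1)^2}\le(x_i-x_j)^2(nW)^{n^2}.\qquad\square$$

**Proof of Lemma 4.1.** Each row of $H$ has at most four nonzero off-diagonal entries, all of modulus at most $1$. Every diagonal entry except $h_{00}$ is at least $d/49\ge20$. By Gershgorin's theorem,
$$v^tHv\ge16\|v\|^2\qquad\text{whenever }v_0=0. \tag{8}$$
By interlacing, all eigenvalues but the smallest are at least $16$.

*Locating $\theta$.* Let $G=H+I/d$. Define $w_0=1$ and $w_j=w_{j-1}/(\gamma_jd)$ for $1\le j\le r$, and let $w$ vanish elsewhere. Then $0<w_r\le49d^{-r}$. The vector $Gw$ equals $w_r/d$ at index $r$ and $-w_r$ at $p_{r+1}$ and $q_{r+1}$, and it vanishes elsewhere. So $w^tGw=w_r^2/d$, which gives $\theta+1/d\le w_r^2$.

In the other direction, write any unit vector as $z=z_0w+v$ with $v_0=0$. By (8),
$$z^tGz\ge-2\sqrt3\,w_r\|v\|+16\|v\|^2\ge-w_r^2 .$$
Therefore
$$|\theta+1/d|\le2401\,d^{-2r}. \tag{9}$$
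In particular $\theta<0$, and then (8) shows that $u_0\ne0$.

*Eliminating the hexagons.* For $r<j\le r+k$, the eigenvector equations at the four extra indices are
$$E_1\begin{bmatrix}u_{p_j}\\u_{p'_j}\end{bmatrix}=E_2\begin{bmatrix}u_{q_j}\\u_{q'_j}\end{bmatrix}=\begin{bmatrix}u_{j-1}\\u_j\end{bmatrix}, \tag{10}$$
where
$$E_1=\begin{bmatrix}d-2-\theta&-1\\-1&4d-4-\theta\end{bmatrix},\qquad E_2=\begin{bmatrix}2d-3-\theta&1\\1&2d-3-\theta\end{bmatrix}.$$
Both matrices have eigenvalues at least $d-3$. Their determinants $D_1$ and $D_2$ are at least $d^2$, and expansion gives $D_2-D_1=1+d\theta$. Write
$$E_1^{-1}+E_2^{-1}=\begin{bmatrix}\sigma&\tau\\\tau&\sigma'\end{bmatrix},\qquad \tau=\frac1{D_1}-\frac1{D_2}=\frac{1+d\theta}{D_1D_2}.$$
Then $0<\sigma,\sigma'\le2/(d-3)$ and $\sigma>1/(d-2-\theta)$. By (9), $|\tau|\le d^{-2r}$.

We claim that $\tau\neq0$. Otherwise $\theta=-1/d$, and rows $0,\dots,r-1$ of $Gu=0$ force $u_j=u_0w_j$ for $j\le r$. Row $r$ then reads $(1/d-\sigma)u_r=0$. This is impossible, since $u_r\ne0$ and $\sigma>1/d$.

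*Decay along the chain.* Let $J=r+k$. Substituting (10) into rows $r+1,\dots,J$ gives
$$\zeta_ju_j=\tau(u_{j-1}+u_{j+1})\quad(r<j<J),\qquad \zeta_Ju_J=\tau u_{J-1},$$
where every $\zeta_j\ge d-\sigma-\sigma'\ge2$. Put $\rho_{J+1}=0$ and $\rho_j=\tau/(\zeta_j-\tau\rho_{j+1})$. Downward induction shows that, for $r<j\le J$,
$$u_j=\rho_ju_{j-1},\qquad 0<|\rho_j|\le|\tau| .$$
If $u_r$ were zero, then $u$ would vanish on all the hexagons, and rows $r,r-1,\dots,1$ would give $u_0=0$. So $u_r\ne0$, and the bounds on $u_{r+i}$ follow. Finally, (10) bounds the four extra entries of hexagon $j$ by $\sqrt2\,|u_{j-1}|/(d-3)\le|u_{j-1}|$. □

## 5. Consequences for the spectral algorithm

Call $\tilde x$ an *$\varepsilon$-approximation* if it is within $\varepsilon$ of a unit Fiedler vector in every coordinate. Suppose a bound $s\le\operatorname{sep}(A)$ is known and $\varepsilon<s/4$. Then sorting $\tilde x$, with differences below $s/2$ treated as ties, recovers the exact groups in their exact order. On well posed input with entries in $\{0,\dots,W\}$, Theorem 3.1 allows $s=(nW)^{-n}$ in every recursive call.

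One might hope to use less accuracy by declaring close entries tied and letting the recursion separate them. This does not work.

**THEOREM 5.1.** *Suppose the first call of Spectral-Sort divides the items into two or more ordered groups by a deterministic rule that sees only an $\varepsilon$-approximation. Let $A$ be one of the matrices in Theorem 3.3. If $\varepsilon\ge\operatorname{sep}(A)/2$, then the output is wrong for some symmetric permutation of $A$ and some $\varepsilon$-approximation.*

*Proof.* By Theorem 2.1 there are exactly two consistent orderings. A group with more than one item can be reversed independently in the output tree, which then encodes at least four orderings. So the rule must return singletons in a consistent order.

Choose adjacent items whose entries differ by $\operatorname{sep}(A)$, and exchange them to form a second instance. The two instances have no consistent ordering in common. But the average of their Fiedler vectors is an $\varepsilon$-approximation for both. □

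The same exchange applies to the matrix $A'$ of Theorem 4.2. No such rule can reproduce its exact spectral ordering, for all numberings of the items, unless $\varepsilon<n^{-n(n-4)/30}$.

The effect appears at small sizes. With entries in $\{0,1,2\}$, part 1 of Theorem 3.3 gives $\operatorname{sep}<10^{-8}$ for $n=11$, which is below the default tolerance of [4]. It gives $\operatorname{sep}<2^{-53}$ for $n=16$. Part 2 gives $\operatorname{sep}<2^{-53}$ for $n=22$ under every increasing relabelling.

There is also a formulation in terms of backward error.

**THEOREM 5.2.** *Let $A$ be irreducible, with entries in $[0,W]$ and a simple Fiedler value. Suppose the entries of $x$ indexed by a set $\mathcal J$ lie in an interval of length $\varepsilon$, where $0<\varepsilon<n^{-1/2}$. Then every ordering of $\mathcal J$ is induced by the Fiedler vector of some symmetric non-negative real matrix whose entries are within $8n^{3/2}W\varepsilon$ of those of $A$.*

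*Proof.* Replace the entries on $\mathcal J$ by distinct numbers in the desired order, close to their mean and with the same sum. This can be done while moving each entry by at most $\varepsilon$. After scaling we have a unit vector $x'$ orthogonal to $e$, with $\|x'-x\|\le2\sqrt n\,\varepsilon$.

Let $Q$ be the plane rotation taking $x$ to $x'$. It fixes $e$, and $\|Q-I\|=\|x'-x\|$. Then $QLQ^t$ is symmetric, has zero row sums, and has Fiedler vector $x'$. Its distance from $L$ is at most $2\|L\|\,\|Q-I\|\le4n^{3/2}W\varepsilon$. Adding this last amount to all the corresponding similarities makes them non-negative and preserves the Fiedler vector. □

By part 4 of Theorem 4.2, perturbations of size $n^{-\Omega(n^2)}$ can therefore put about a quarter of the items of $A'$ into any prescribed order.

These lower bounds concern orderings read from an approximate eigenvector. They do not apply to methods that return to the similarities to resolve near-ties, and they are not bounds on the complexity of seriation itself.

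## 6. Open problems and future work

Two constants remain undetermined. With the best relabelling, the coefficient of $n\log_2n$ for well posed instances lies between $1$ and $3$. The coefficients of $n^2\log n$ in Theorems 4.2 and 4.3 are further apart.

The construction in §4 needs similarities of size about $n^4$. We do not know whether one error can have the same effect when the similarities are bounded, or when the consecutive ones matrix has only $O(n)$ ones. The construction also depends on exact arithmetic relations among the similarities, so it would be useful to know how much precision is needed when the errors are random.
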